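# Agnostic System Identification for Any Query-Bounded Planner

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a model that is accurate for every policy can take exponentially many episodes. This paper shows that polynomially many suffice to learn a model that a given planner cannot tell apart from one. Consider a finite environment with horizon $H$, a finite model class $\mathcal M$, and any known planner that draws $n$ model samples per step at continuations of its current history. Measure a model's error by the largest total variation error of its trajectories under any policy, and let $\mathrm{OPT}$ be the least error in the class. From $O(nH^2\epsilon^{-5}\log|\mathcal M|)$ ordinary episodes one can learn a model on which the planner behaves, up to expected total variation $\epsilon$, as it does on a possibly non-Markov model of expected error at most $2\,\mathrm{OPT}+\epsilon$. No state resets, exploration distribution or coverage assumption is needed. The factor 2 is optimal, the dependence on $n\log|\mathcal M|$ is optimal up to a factor $\log n$, and the learned model must be allowed to lie outside the class. The result is statistical: the algorithm is not computationally efficient.

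## 1 Introduction

A model-based agent pairs a model learner with a planner, and the guarantees of the two rarely fit together. A planner's guarantee carries over to the real environment when its model is accurate under every policy. A learner can promise accuracy only where it has data. The mismatch is most serious in the *agnostic* setting, where every available model is somewhat wrong and the planner may seek out the errors.

Ross and Bagnell (2012) addressed this for near-optimal planners with the DAgger algorithm. Talvitie (2015) observed that a Monte Carlo planner also depends on states that it only imagines, and designed DAgger-MC to train on those states for one-ply planning. Both algorithms reset the environment to an exploration distribution, and both multiply the model's error by a coefficient measuring how well that distribution covers a good policy. Talvitie left two questions open. Can tree search be handled without reproducing the whole search in the real environment? Can the reliance on small one-step prediction error be removed? Talvitie (2017) addressed the second for deterministic environments and blind rollout policies.

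Later work still relies on coverage or on structure in the class. Dann, Mansour, and Mohri (2026) bound a learned simulator's worst-case value error by its training error times a coverage constant. Amortila, Cao, and Krishnamurthy (2024) remove such amplification for sup-norm misspecification, with sample complexity governed by concentrability or coverability. The bounds of Foster et al. (2021), and their extension to set-valued models by Appel and Kosoy (2025), are governed by a decision-estimation coefficient of the class. All of these quantities can be exponential in the horizon.

This paper replaces them with the planner's own budget. The main theorem produces a model that the planner cannot distinguish from one whose error *under every policy* is, in expectation, about twice the best in the class. Any guarantee that the planner has on all uniformly accurate models is therefore inherited, although the learned model may be badly wrong almost everywhere. The factor 2 does not grow with the budget, the horizon or the number of actions. The planner may be UCT (Kocsis and Szepesvári 2006), sparse sampling (Kearns, Mansour, and Ng 2002), or a search that stores its samples and pursues the rare ones.

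This answers the statistical form of Talvitie's first question. A variant answers the second in stochastic environments, for planners that read only rewards or similar signals from their simulations. The theorem also shows that, for finite classes, a generative model gives at most a polynomial advantage over ordinary episodes once the planner must tolerate small non-Markov perturbations.

Several ideas are borrowed. The form of the guarantee is inspired by dense model theorems (Reingold et al. 2008) and outcome indistinguishability (Dwork et al. 2021). With one step and one action the problem is hypothesis selection. There the factor 2 and the minimax construction of tests are due to Bousquet, Kane, and Moran (2019), and logarithmic sample complexity at that factor is due to Bousquet et al. (2021). Reweighting hypotheses against a weighted center also appears in the estimator of Appel and Kosoy (2025). The main new ingredient is a completion lemma, which turns accuracy that can be tested with a single policy into accuracy under all policies, by changing the model only where the planner rarely looks.

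## 2 Preliminaries

Fix finite sets of actions $\mathcal A$ and observations $\mathcal O$. A *history* is a sequence $h=(a_1,o_1,\dots,a_t,o_t)$ with $0\le t\le H$, and a *trajectory* $z$ is a history of length $H$. A *node* $x=ha$ is a history of length less than $H$ followed by an action. A *subtree* is a set of nodes that contains every node that is a prefix of one of its members.

A *model* $W$ assigns a distribution $W(\cdot\mid x)$ on $\mathcal O$ to each node. The environment $P$ is an unknown model. This includes MDPs and POMDPs, with a dummy first action if the initial state is random. A *policy* $\pi$ assigns an action distribution to each history. Every randomized procedure for choosing actions is equivalent to a policy. In an *ordinary episode* the learner picks a policy and sees one trajectory from $P$.

For a history or node $y$, let $\pi[y]$ be the product of the action probabilities along $y$, and let $W[y]$ be the product of the observation probabilities. The trajectory distribution is $W^\pi(z)=\pi[z]W[z]$. The vectors $\pi[\cdot]$ form a polytope, as do the vectors $W[\cdot]$; this is the sequence form of von Stengel (1996). Mixtures are taken in these coordinates, so they correspond to drawing one component at the start of the episode.

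Define
$$d(W,W')=\max_\pi \mathrm{TV}(W^\pi,W'^\pi),\qquad \mathrm{OPT}=\min_{M\in\mathcal M}d(M,P),$$
where $2\le|\mathcal M|<\infty$, and let $M^*$ attain the minimum. The distance $d$ is at most $H$ times the largest one-step total variation error. If $h$ is the history at a fixed time under $P^\pi$, then
$$\mathrm E\,\mathrm{TV}\big(P^\pi(\cdot\mid h),W^\pi(\cdot\mid h)\big)\le 2d(P,W).\tag{1}$$
Indeed, the left side is the distance from $P^\pi$ to the process that follows $P$ up to $h$ and $W$ afterwards. Both are within $d(P,W)$ of $W^\pi$.

### 2.1 Query-Bounded Planners

A *planner with budget $n\ge1$* acts in the environment while consulting a model $W$. At each step, with real history $h$, it makes $n$ adaptive queries and then acts. A query names any node $x$ that begins with $h$, and the answer is a fresh sample from $W(\cdot\mid x)$. The planner may randomize, use arbitrary heuristics, and keep memory between steps. Planners that need fewer queries are padded with dummy ones. The learner knows the planner.

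Let $\mathrm{Run}(W)$ be the joint distribution of the queries, the answers and the real trajectory when the planner acts in $P$ and consults $W$. If $\mathrm{Run}(W)$ and $\mathrm{Run}(W')$ are close in total variation, then the two models lead to nearly the same searches and nearly the same real returns.

## 3 Bounding Error for Query-Bounded Planning

Fix a candidate model $\hat P$. A search cannot be replayed in the environment without resets, and it may reach nodes that no policy reaches with appreciable probability. The learner can, however, imitate the *actions* along the paths that the planner queries.

For each step $t$, generate a trajectory as follows. Run the planner with $\hat P$ in an environment $W$, choose one of its $n$ queries at step $t$ uniformly, and extend that node to a trajectory with fixed default symbols.

The probability that this trajectory begins with $y$ is a product of two factors. The first is the product of $W$'s probabilities for the observations of $y$ before step $t$. The second, $k_t(y)$, is the probability of beginning with $y$ when those observations are supplied to the planner. It does not depend on $W$. The first factor is the same for $h$ and $ha$, so in every environment the actions of this trajectory follow the policy
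$$q_t(a\mid h)=k_t(ha)/k_t(h).$$
Take $q_t(\cdot\mid h)$ to be uniform if $k_t(h)=0$.

The *probe* of $\hat P$ is the mixture $q=\frac1H\sum_t q_t$. The learner can compute it without data. Let $\omega$ be the distribution of a query chosen uniformly from the $nH$ queries in $\mathrm{Run}(\hat P)$.

**Lemma 1.** *Let $X\sim\omega$. For any policy $\pi$ and any $\lambda>0$,*
$$\Pr\big(\pi[x]>\lambda q[x]\text{ for some node }x\text{ that is a prefix of }X\big)\le H/\lambda .$$

*Proof.* Condition on the step $t$ of the query, and let $x_1,\dots,x_H$ be the nodes of the extended trajectory. Its actions follow $q_t$. Hence $\pi[x_s]/q_t[x_s]$ is a nonnegative supermartingale with mean at most 1, however the observations are distributed. By Ville's maximal inequality it exceeds $\lambda/H$ with probability at most $H/\lambda$. The claim follows from $q[x]\ge q_t[x]/H$. □

For a parameter $K\ge 8$, define the *covered* policies and the covered distance by
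$$\Pi_q=\{\pi:\pi[z]\le Kq[z]\text{ for all }z\},\qquad d_q(W,W')=\max_{\pi\in\Pi_q}\mathrm{TV}(W^\pi,W'^\pi).$$
Covered policies can be evaluated from episodes of $q$ by importance weighting. The distance $d_q$ is convex in each argument, satisfies the triangle inequality, and is at most $d$. The next lemma says that every policy is dominated by a covered one on almost all of the planner's queries.

**Lemma 2.** *For every policy $\pi$ there are a subtree $S$ and a policy $\tilde\pi\in\Pi_q$ such that $\tilde\pi[x]\ge\pi[x]$ for all $x\in S$, and $\omega(S^c)\le 4H/K$.*

*Proof.* The policy $\tilde\pi$ follows $\pi$ until $\pi$ proposes an action that would form a node outside $S$. It discards that proposal and follows $q$ from then on. Put $ha$ in $S$ exactly when all nodes along $h$ are in $S$ and
$$\tilde\pi[h]\le\tfrac K2q[h],\qquad \pi[ha]\le\tfrac K2q[ha].$$
This is a valid induction on length, because $\tilde\pi[h]$ depends only on the membership of nodes shorter than $ha$.

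By construction $\tilde\pi[x]\ge\pi[x]$ on $S$, and
$$\tilde\pi[ha]\le \mathbf 1\{ha\in S\}\,\pi[ha]+\tilde\pi[h]\,q(a\mid h).$$
If $ha\in S$, each term is at most $\frac K2q[ha]$. Otherwise the first term vanishes and the second is at most $Kq[ha]$ by induction. Thus $\tilde\pi\in\Pi_q$.

Every node outside $S$ has a prefix node at which $\pi$ or $\tilde\pi$ exceeds $\frac K2q$. Applying Lemma 1 to both policies gives $\omega(S^c)\le 4H/K$. □

The following completion lemma is the main result of this section.

**Lemma 3.** *Let $q$ be the probe of $\hat P$. For any model $W$ and any $\eta\in(0,1]$ there is a model $P'$ with*
$$d(P',W)\le d_q(\hat P,W)+3\eta,\qquad \mathrm{TV}\big(\mathrm{Run}(\hat P),\mathrm{Run}(P')\big)\le\frac{16nH^2}{K\eta^2}.$$

The first inequality passes from covered policies to all policies with no multiplicative loss. The planner's budget enters only the second, where it can be offset by increasing $K$.

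### 3.1 Proof of Lemma 3

Lemma 2 supplies a different subtree for each policy, and the intersection of these subtrees may be empty. The proof finds one subtree that serves all policies at once.

*Step 1: write the error as a sum of nonnegative node costs.* Let
$$c(x)=\sum_o\big(\hat P[xo]-W[xo]\big)_+-\big(\hat P[x]-W[x]\big)_+ .$$
The positive part is subadditive, so $c(x)\ge0$. For a policy $\pi$, let $T_t=\sum_{|h|=t}\pi[h](\hat P[h]-W[h])_+$. Then $T_0=0$, and $T_H$ is the total variation distance. Since $\sum_a\pi[ha]=\pi[h]$, the difference $T_t-T_{t-1}$ is the sum of $\pi[x]c(x)$ over nodes at step $t$. Therefore
$$\mathrm{TV}(\hat P^\pi,W^\pi)=\sum_x\pi[x]c(x).\tag{2}$$

Write $G(\pi,S)=\sum_{x\in S}\pi[x]c(x)$, $D=d_q(\hat P,W)\le1$, and $\kappa=4H/K$. For each $\pi$, the subtree from Lemma 2 satisfies $\omega(S^c)\le\kappa$ and
$$G(\pi,S)\le\sum_x\tilde\pi[x]c(x)\le D.$$

*Step 2: find one random subtree.* Consider the zero-sum game with payoff $G(\pi,S)+\frac\eta\kappa\,\omega(S^c)$. The payoff is affine in $\pi$, and there are finitely many subtrees. By Step 1, every $\pi$ has a reply $S$ with payoff at most $D+\eta$. The minimax theorem gives a random subtree $S$ such that
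$$\mathrm E\,G(\pi,S)+\tfrac\eta\kappa\,\mathrm E\,\omega(S^c)\le D+\eta\quad\text{for all }\pi.$$
Both terms are nonnegative, so each is at most $D+\eta$.

*Step 3: round.* Let $S_0=\{x:\Pr(x\in S)\ge 1/(1+\eta)\}$. This is a subtree, because $\Pr(x\in S)$ cannot increase along a path. Moreover,
$$\mathbf 1\{x\in S_0\}\le(1+\eta)\Pr(x\in S),\qquad \mathbf 1\{x\notin S_0\}\le\tfrac{1+\eta}{\eta}\Pr(x\notin S).$$
It follows that, for all $\pi$,
$$G(\pi,S_0)\le(1+\eta)(D+\eta)\le D+3\eta,\qquad \omega(S_0^c)\le\frac{(1+\eta)^2\kappa}{\eta^2}\le\frac{16H}{K\eta^2}.$$

*Step 4: splice.* Let $P'(\cdot\mid x)$ equal $\hat P(\cdot\mid x)$ on $S_0$ and $W(\cdot\mid x)$ elsewhere. The node costs of the pair $(P',W)$ equal $c$ on $S_0$. They vanish outside $S_0$, where
$$P'[xo]-W[xo]=(P'[x]-W[x])\,W(o\mid x).$$
Applying (2) to this pair gives $d(P',W)=\max_\pi G(\pi,S_0)\le D+3\eta$.

Finally, the runs with $\hat P$ and $P'$ can be coupled to agree until the first query outside $S_0$. Such a query occurs with probability at most $nH\,\omega(S_0^c)$. □

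## 4 System Identification for Query-Bounded Planning

By Lemma 3, it suffices to learn a model with small covered error *under its own probe*. The algorithm keeps a distribution $p$ over $\mathcal M$. For a tolerance $\Delta\in[0,1]$, define
$$\Phi_q(W)=\sum_{M\in\mathcal M}p(M)\big(d_q(W,M)-\Delta\big)_+ .$$
The candidate should minimize $\Phi_q$, but $q$ depends on the candidate. A fixed point resolves this.

**Lemma 4.** *For every $p$ and every $\tau\in(0,1]$ there is a model $\hat P$ whose probe $q$ satisfies $\Phi_q(\hat P)\le\min_W\Phi_q(W)+\tau$.*

*Proof.* Let $\mathcal W$ be the set of models with $W[xo]\ge\frac{\tau}{H|\mathcal O|}W[x]$ for all $x$ and $o$. It is compact and convex, and the probabilities $W(o\mid x)$ are positive and continuous on it. Every model is within distance $\tau$ of $\mathcal W$ in $d$: replace each observation by a uniform one with probability $\tau/H$.

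Each $k_t(y)$ is a polynomial with nonnegative coefficients in the probabilities $\hat P(o\mid x)$. As a function of $\hat P\in\mathcal W$, each $q[z]$ is therefore either identically zero or positive and continuous. So for any $\theta\in(0,\frac12]$, all models in $\mathcal W$ near $\hat P$ have probes $q'$ with $q'\ge(1-\theta)q$ and $q\ge(1-\theta)q'$.

If $\pi\in\Pi_q$, then $(1-2\theta)\pi+2\theta q'\in\Pi_{q'}$, because $\frac{1-2\theta}{1-\theta}K+2\theta\le K$. Total variation is linear in $\pi$ by (2), so $d_{q'}\ge(1-2\theta)d_q$. By symmetry, $|d_q-d_{q'}|\le2\theta$ on all pairs of models.

Thus $\Phi_{q(\hat P)}(W)$ is jointly continuous on $\mathcal W\times\mathcal W$ and convex in $W$. The correspondence $\hat P\mapsto\arg\min_{W\in\mathcal W}\Phi_{q(\hat P)}(W)$ has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point. Restricting the minimum to $\mathcal W$ costs at most $\tau$, since $\Phi_q$ is 1-Lipschitz in $d$. □

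The distances $d_q(P,M)$ cannot be estimated from few episodes. Following Bousquet, Kane, and Moran (2019), we use lower bounds on them that can be.

**Lemma 5.** *For every $p$ and $q$ there are functions $u_M$ on trajectories such that, for every model $W$:*

1. *$\mathrm E_{W^q}[u_M]\le(d_q(W,M)-\Delta)_+$ for each $M$;*
2. *$\sum_Mp(M)\,\mathrm E_{W^q}[u_M]\ge\min_{W'}\Phi_q(W')$;*
3. *$u_M=b_M-w_M$, where $b_M\in[-1,1]$ is constant, $0\le w_M\le K$, and $\mathrm E_{W^q}[w_M]\le1$.*

*Proof.* Let $\mathcal U_M$ be the convex hull of the zero function and the functions
$$z\mapsto M^\pi(E)-\Delta-\mathbf 1\{z\in E\}\,\frac{\pi[z]}{q[z]},$$
where $E$ is a set of trajectories, $\pi$ is a vertex of the polytope $\Pi_q$, and $0/0=0$. Every member of $\mathcal U_M$ has property 3.

The displayed function has mean $M^\pi(E)-W^\pi(E)-\Delta$ under $W^q$. Hence
$$\max_{u\in\mathcal U_M}\mathrm E_{W^q}[u]=(d_q(W,M)-\Delta)_+,$$
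which gives property 1. The expression $\sum_Mp(M)\mathrm E_{W^q}[u_M]$ is bilinear in $W$ and $(u_M)$, and its maximum over $(u_M)$ is $\Phi_q(W)$. The minimax theorem gives a choice of $(u_M)$ with property 2. □

> **Algorithm 1** System identification for a query-bounded planner
>
> **Require:** class $\mathcal M$, planner, parameters $K$, $\Delta$, $\tau$, $N$
>
> 1. Let $p_1$ be uniform on $\mathcal M$.
> 2. For $j=1,\dots,N$:
>    - Obtain $\hat P_j$ and its probe $q_j$ from Lemma 4, using $p_j$.
>    - Obtain the functions $u_{j,M}$ from Lemma 5, using $p_j$ and $q_j$.
>    - Execute $q_j$ for one episode and observe $z_j$.
>    - Set $g_j(M)=(d_{q_j}(\hat P_j,M)-\Delta)_+-u_{j,M}(z_j)$.
>    - Set $p_{j+1}(M)\propto p_j(M)\exp\big(\frac{\tau}{2K}g_j(M)\big)$.
> 3. Return $\hat P=\hat P_J$, with $J$ uniform on $\{1,\dots,N\}$.

A model gains weight when it is farther from the candidate than the data suggest it is from the environment.

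**Lemma 6.** *If $N\ge2K\tau^{-2}\ln|\mathcal M|$, then for every $M\in\mathcal M$,*
$$\mathrm E\big(d_{q_J}(\hat P,M)-\Delta\big)_+\le\mathrm E\big(d_{q_J}(P,M)-\Delta\big)_++3\tau .$$

*Proof.* Let $\mathrm E_j$ denote expectation given the first $j-1$ episodes. Lemma 4 and Lemma 5 with $W=P$ give
$$\begin{aligned}
&\mathrm E_j\,g_j(M)\ge(d_{q_j}(\hat P_j,M)-\Delta)_+-(d_{q_j}(P,M)-\Delta)_+,\\
&\mathrm E_j\textstyle\sum_Mp_j(M)g_j(M)\le\tau,\\
&\mathrm E_j\,g_j(M)^2\le 4+4+K\le2K.
\end{aligned}\tag{3}$$
The last line holds because $g_j(M)$ is $w_{j,M}(z_j)$ plus a constant of magnitude at most 2. For the same reason $g_j(M)\le2K$.

The rest is the usual exponential weights argument (Auer et al. 2002). Put $\alpha=\tau/(2K)$, so that $\alpha g_j\le1$. Since $p_{N+1}(M)\le1$, and $e^y\le1+y+y^2$ for $y\le1$,
$$\begin{aligned}
\alpha\sum_jg_j(M)-\ln|\mathcal M|&\le\sum_j\ln\sum_{M'}p_j(M')e^{\alpha g_j(M')}\\
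&\le\sum_j\sum_{M'}p_j(M')\big(\alpha g_j(M')+\alpha^2g_j(M')^2\big).
\end{aligned}$$
Taking expectations and dividing by $\alpha N$ gives
$$\frac1N\sum_j\mathrm E\,g_j(M)\le\frac{\ln|\mathcal M|}{\alpha N}+\tau+2\alpha K\le3\tau.$$
The first line of (3) completes the proof. □

**Theorem 1.** *Fix a finite class $\mathcal M$, a planner with budget $n$, and $\epsilon\in(0,1]$. Algorithm 1 has two parameter settings, (a) and (b). Under each, for every environment $P$ there is a model $P'$, determined by $P$ and the training run, such that*
$$\mathrm E\,\mathrm{TV}\big(\mathrm{Run}(\hat P),\mathrm{Run}(P')\big)\le\epsilon$$
*and the following holds.*

*(a) The algorithm uses $O(nH^2\epsilon^{-5}\log|\mathcal M|)$ ordinary episodes, needs no knowledge of $\mathrm{OPT}$, and*
$$\mathrm E\,d(P',P)\le2\,\mathrm{OPT}+\epsilon.$$

*(b) The algorithm is given $\Delta\in[0,1]$ and uses $O(nH^2\epsilon^{-7}\log|\mathcal M|)$ ordinary episodes. If $\mathrm{OPT}\le\Delta$, then always $d(P',M^*)\le\Delta+\epsilon$, and hence $d(P',P)\le2\Delta+\epsilon$.*

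*Proof.* Take $\eta=\epsilon/6$ and $K=1152nH^2/\epsilon^3$, so that both error terms in Lemma 3 equal $\epsilon/2$. Take $N=\lceil2K\tau^{-2}\ln|\mathcal M|\rceil$.

For (a), set $\Delta=0$ and $\tau=\epsilon/6$, and apply Lemma 3 with $W=P$. For any $M\in\mathcal M$, the triangle inequality and Lemma 6 give
$$\mathrm E\,d(P',P)\le\mathrm E\,d_{q_J}(\hat P,M)+\mathrm E\,d_{q_J}(P,M)+\tfrac\epsilon2\le2\,\mathrm E\,d_{q_J}(P,M)+\epsilon.\tag{4}$$
Now take $M=M^*$.

For (b), set $\tau=\epsilon^2/12$. If $\mathrm{OPT}>\Delta$, take $P'=\hat P$. Otherwise Lemma 6 gives $\mathrm E(d_{q_J}(\hat P,M^*)-\Delta)_+\le\epsilon^2/4$. By Markov's inequality, $d_{q_J}(\hat P,M^*)\le\Delta+\epsilon/2$ with probability at least $1-\epsilon/2$. On that event apply Lemma 3 with $W=M^*$. Off it, take $P'=M^*$. □

The model $P'$ is fixed before the planner is run, and does not depend on the planner's random choices or on the evaluation episode. Inequality (4) also shows that the class needs to be accurate only for policies covered by the probes. The model $P'$ is still accurate for all policies.

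The fixed point can be avoided at the price of a factor 3. Set $\Delta=0$ and use the mixture $\hat P_j=\sum_Mp_j(M)M$. Convexity and the triangle inequality give $\Phi_{q_j}(\hat P_j)\le2\min_W\Phi_{q_j}(W)$. If the first term of $g_j$ is halved, the proof of Lemma 6 yields
$$\mathrm E\,d_{q_J}(\hat P,M)\le2\,\mathrm E\,d_{q_J}(P,M)+6\tau.$$
With $\tau=\epsilon/12$, part (a) then holds with $3\,\mathrm{OPT}+\epsilon$.

### 4.1 Consequences for Control

Fix a return function $R(z)\in[0,1]$, and for each step $t$ a nonempty set $\Pi_t$ of continuation policies. For a node $x$ at step $t$, let $V_W(x)$ be the supremum over $\Pi_t$ of the expected return from $x$ in model $W$. Define
$$\mathrm{gap}_W(h,a)=\max_bV_W(hb)-V_W(ha).$$
One-ply planning corresponds to $\Pi_t=\{\pi_r\}$ for a rollout policy $\pi_r$. Tree search corresponds to policies that act freely to some depth and then follow $\pi_r$.

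Call a planner *$\zeta$-sound* if, for every $W$ and every step, its action in $\mathrm{Run}(W)$ has expected $\mathrm{gap}_W$ at most $\zeta$. Soundness says only that the planner searches well in the model it is given.

**Corollary 7.** *If a $\zeta$-sound planner uses the model from Theorem 1(a), then at every step its action satisfies*
$$\mathrm E\,\mathrm{gap}_P\le\zeta+8\,\mathrm{OPT}+5\epsilon .$$

*Proof.* Fix $P'$ and a step, and let $h$ be the real history at that step in $\mathrm{Run}(P')$. Consider the policy that follows the planner up to $h$ and then maximizes the total variation between the continuations under $P$ and $P'$. Applying (1) to this policy gives
$$\mathrm E\max_b|V_P(hb)-V_{P'}(hb)|\le2d(P',P).$$
So the expected $\mathrm{gap}_P$ in $\mathrm{Run}(P')$ is at most $\zeta+4d(P',P)$. Average over training. Passing to $\mathrm{Run}(\hat P)$ adds at most $\epsilon$. □

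For one-ply planning, let $\beta$ be the largest one-step advantage of any action over $\pi_r$ in $P$. By the performance difference lemma (Kakade and Langford 2002), no policy beats $\pi_r$ by more than $H\beta$, and the agent trails $\pi_r$ by at most the sum of its expected gaps. Its expected return is therefore within $H(\beta+\zeta+8\,\mathrm{OPT}+5\epsilon)$ of optimal. This is a finite-horizon counterpart of Theorem 2 of Talvitie (2015), with a different measure of model error and no mismatch coefficient.

Theorem 1 also compares planning with learning. Let $\mathcal B(\Delta)$ be the set of all models within distance $\Delta$ of $\mathcal M$.

- $\mathrm{Plan}(\Delta,\rho)$ is the least budget of a planner that is $\rho$-optimal in every $W\in\mathcal B(\Delta)$ when it consults $W$ itself.
- $\mathrm{Learn}(\Delta,\rho)$ is the least positive number of ordinary episodes after which some learner outputs a policy that is $\rho$-optimal in expectation, for every environment in $\mathcal B(\Delta)$.

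**Corollary 8.** *For $\Delta\in[0,1]$ and $\epsilon\in(0,1]$, we have $\mathrm{Plan}(\Delta,\rho)\le H\cdot\mathrm{Learn}(\Delta,\rho)$ and*
$$\mathrm{Learn}(\Delta,\ \rho+4\Delta+3\epsilon)\le O\big(H^2\epsilon^{-7}\log|\mathcal M|\big)\cdot\mathrm{Plan}(\Delta+\epsilon,\ \rho).$$

*Proof.* A planner can simulate a learner before its first action, which gives the first inequality. For the second, apply Theorem 1(b) to a planner attaining $\mathrm{Plan}(\Delta+\epsilon,\rho)$. Since $P'\in\mathcal B(\Delta+\epsilon)$, the planner consulting $P'$ is a policy that is $\rho$-optimal in $P'$. It is thus $(\rho+4\Delta+2\epsilon)$-optimal in $P$. Consulting $\hat P$ instead costs at most $\epsilon$. □

Generative models can be exponentially more powerful than ordinary episodes (Wang, Wang, and Kakade 2021). The case $\Delta=0$ shows that, when $\log|\mathcal M|$ is polynomial, no such separation survives if the planner must tolerate all perturbations of inverse-polynomial size in $d$.

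### 4.2 Models That Predict States Badly

A simulator may produce impossible states and still predict rewards well. Suppose the environment is a finite episodic MDP that emits a finite-valued *signal*, such as the reward, at each step. Suppose also that each $M\in\mathcal M$ can be started from any real state $s$, where $s$ includes the time. From $s$, the environment and the simulator define models $P_s$ and $M_s$ whose observations are the signals alone.

Consider a planner that sees $s$, makes $n$ queries to such a signal model, and acts, keeping no memory between steps. Examples are one-ply planning with blind rollouts and tree search over action sequences. Define
$$\mathrm{OPT}_{\rm sig}=\min_{M\in\mathcal M}\max_\pi\mathrm E\,d(M_s,P_s),$$
where $s$ is the real state at a uniformly random step under $\pi$. This can be zero even if every one-step state prediction is wrong.

**Theorem 2.** *In this setting, $O(nH^2\epsilon^{-5}\log|\mathcal M|)$ ordinary episodes suffice to learn signal models $(\hat P_s)$ for which there exist signal models $(P'_s)$ with the following properties. For $s$ at a uniformly random step of the resulting agent's episode,*
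$$\mathrm E\,d(P'_s,P_s)\le2\,\mathrm{OPT}_{\rm sig}+\epsilon.$$
*The joint distributions of the planner's queries, answers and action at $s$ under $\hat P_s$ and $P'_s$ have expected total variation distance at most $\epsilon$.*

*Proof.* Use the parameters of Theorem 1(a). In round $j$, apply Lemmas 4 and 5 separately for each $s$, with the common weights $p_j$. Run the agent with the models $(\hat P_{j,s})$ until a uniformly random step, reaching $s_j$. Finish the episode with the probe for $s_j$, and update $p_j$ with the gains computed at $s_j$.

The inequalities (3) hold conditionally on $s_j$. Writing $s=s_J$ and $q$ for its probe, the proof of Lemma 6 gives
$$\mathrm E\,d_q(\hat P_{J,s},M_s)\le\mathrm E\,d(P_s,M_s)+3\tau .$$
Given $p_J$, the state $s$ has the distribution named in the theorem. For the best $M$ the right side is at most $\mathrm{OPT}_{\rm sig}+3\tau$. Apply Lemma 3 at each $s$ with $W=P_s$, and conclude as in (4). □

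## 5 Lower Bounds

Say that a learner has a *$(C,\epsilon)$-guarantee* if it satisfies both error bounds of Theorem 1(a) with $C$ in place of 2. The first result is the known barrier for hypothesis selection (Chan et al. 2014; Bousquet, Kane, and Moran 2019). A proof is included because the guarantee here is in expectation.

**Proposition 9.** *For every $C<2$ there is an $\epsilon>0$ such that, for every $N$, some instance with $H=n=1$ and $|\mathcal M|=2$ admits no $N$-episode learner with a $(C,\epsilon)$-guarantee.*

*Proof.* With one action, the planner's query returns a sample from its model. The guarantee therefore implies $\mathrm E\,\mathrm{TV}(\hat P,P)\le C\cdot\mathrm{OPT}+2\epsilon$.

Fix a rational $\delta\in(0,\frac12)$, and split $\mathcal O$ into blocks $B_0,B_1$ of size $\ell^2$. Let $M_i$ be uniform within each block, with mass $\frac12+\delta$ on $B_i$. To generate $P$, choose $i$ uniformly and start from $M_i$. Remove all mass from a random fraction $\frac{2\delta}{1+2\delta}$ of $B_i$. Spread this mass, which equals $\delta$, evenly over $\ell$ random points of the other block. Then $\mathrm{OPT}\le\delta$, and each block has mass $\frac12$.

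Let $\ell\to\infty$ through values that make these sizes integers, with $N$ fixed. The samples are distinct with probability $1-o(1)$. By symmetry, their distribution given $i$ is within $o(1)$ of independent uniform draws. Hence $\mathrm E\,\hat P(B_i)=\frac12+o(1)$.

Let $E$ consist of the unsampled points that either kept their mass in $B_i$ or received extra mass. Then $P(E)\ge\frac12+\delta-o(1)$. Given $i$ and the samples, the unsampled points of each block are exchangeable, so
$$\mathrm E\,\hat P(E)\le\frac{\mathrm E\,\hat P(B_i)}{1+2\delta}+o(1).$$
Therefore $\mathrm E\,\mathrm{TV}(\hat P,P)\ge\delta+\frac{\delta}{1+2\delta}-o(1)$. Choosing $\delta$ small, and then $\epsilon$ small, gives a contradiction. □

**Proposition 10.** *For all $n\ge2$ and $k\ge1$ there are a class of size $n^k$ with $H=2$ and a planner with budget $n$ for which any $(C,\frac1{24})$-guarantee needs*
$$N\ge\frac{nk}{8}=\frac{n\log|\mathcal M|}{8\log n}.$$

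*Proof.* There are $n$ actions, and models are indexed by $\theta\in[n]^k$. The first observation is a uniform context $c\in[k]$. The second is 1 if the second action is $\theta_c$, and 0 otherwise. Let $P$ be a uniformly random member of the class, so $\mathrm{OPT}=0$.

At step two the planner queries every action once. Let $Y\in[-1,1]$ be the answer for $\theta_c$ minus the average answer. In $\mathrm{Run}(P)$, $Y=1-\frac1n\ge\frac12$. Apply (1) to the policy that plays $\theta_c$ and to the policy that plays uniformly at step two. This gives $\mathrm E\,Y\ge\frac12-4\epsilon$ under $P'$, and so $\mathrm E\,Y\ge\frac12-6\epsilon=\frac14$ under $\hat P$.

Now fix $c$, and compare with training in the environment where context $c$ always yields 0. There the learner's output is independent of $\theta_c$, so $\mathrm E\,Y=0$. The two training runs agree unless the learner tries $\theta_c$ in context $c$, which has probability at most $N/(nk)$. Hence $\frac14\le 2N/(nk)$. □

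The last example shows that three natural strengthenings of Theorem 1 are false.

**Proposition 11.** *For every $m\ge1$ there are a class of $2^m$ Markov models with $H=m+1$ and a planner with budget $m+1$ such that a $(C,\epsilon)$-guarantee needs $N\ge(1-2\epsilon)2^m-1$ episodes, even for $P\in\mathcal M$, under any one of these extra requirements:*

1. *$P'=\hat P$, so that the learned model is itself accurate;*
2. *$P'$ is Markov, which includes the case $P'=P$;*
3. *$\hat P\in\mathcal M$.*

*Proof.* Actions are bits, and models are indexed by $\theta\in\{0,1\}^m$. Before step $m$ the observation is the string of actions so far. At step $m$ it is *open* if that string is $\theta$, and *shut* otherwise. The last observation is $\theta$ after *open* and blank after *shut*. An episode tests one string, so for uniform $\theta$ any guess after $N$ episodes is right with probability at most $(N+1)2^{-m}$.

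The planner first queries a node ending in *open* followed by action 0. If the answer is a string in $\{0,1\}^m$, it simulates that string from the start. Each requirement yields a guess that is right with probability at least $1-2\epsilon$.

1. With that probability $d(\hat P,P)<\frac12$. Then $\theta$ is the only string that yields *open* in $\hat P$ with probability above $\frac12$.
2. A Markov $P'$ emits $\theta$ after *open* and action 0 with probability at least $1-d(P',P)$. So the planner's first answer from $\hat P$ is $\theta$ with probability at least $1-2\epsilon$.
3. Consider the event that the planner simulates a string other than $\theta$ and sees *open*. It has probability at most $d(P',P)$ under $P'$, and probability 1 under every wrong member of $\mathcal M$. So $\hat P=P$ with probability at least $1-2\epsilon$. □

## 6 Discussion and Future Work

Algorithm 1 enumerates the class and optimizes over polytopes of exponential dimension. DAgger-MC is a practical reduction to online learning, and Theorem 1 does not replace it in that role. Whether a constant approximation factor can be obtained through an efficient reduction is open. So is the right dependence on $H$ and $\epsilon$.

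The guarantee transfers only those properties of a planner that hold on history-dependent models. This is no restriction for a search that treats different paths separately. It can matter for a planner that merges states or generalizes through features. Proposition 11 shows that a Markov $P'$ cannot be promised in general, and it would be useful to identify planners for which it can.

Finally, Theorem 2 requires a model in the class that predicts the joint distribution of future signals well. It says nothing about classes that predict only expected returns.

## 7 Conclusions

For finite episodic problems and finite model classes, agnostic system identification is statistically tractable for every planner with a polynomial query budget. Ordinary episodes suffice to learn a model that the planner cannot distinguish from a possibly non-Markov one whose expected error over all policies is at most $2\,\mathrm{OPT}+\epsilon$. The planner's budget affects the number of episodes but not the approximation factor, and that factor is the best possible.
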